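# A Short Proof That Indirect Paths Change the Propagation Time Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider information spreading over a finite network whose edges have independent delays with a common continuous distribution of unbounded support. The main theorem of Ji, Tang, Tay and Chong says that if two vertices are joined by a path through a third vertex, then the propagation time between them is not distributed as a single edge delay. Their proof uses graph contraction, symmetrization, integral estimates and a calculus lemma. We prove the theorem at full strength by bounding one probability in the original graph, from above if the vertices are non-adjacent and from below if they are adjacent. The same bounds characterize edges and bridges. We also shorten the proof of their reconstruction theorem for trees by means of a single distance identity.

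**Index Terms.** Network topology inference, information cascades, first-passage percolation, resolving sets.

## I. Introduction

When a rumor or an infection spreads through a network, the times at which it reaches the vertices are often easier to observe than the edges that carry it. Recovering the edges from these times has been widely studied. Likelihood-based algorithms are given in [2], [3], and the number of cascades needed for recovery is analyzed in [4], [5]. Ji, Tang, Tay and Chong [1] ask what can be recovered when the family of the delay distribution is unknown.

In this paper, we revisit the result that [1] designates as its main theorem [1, Theorem 2]. It states that no arrangement of indirect routes between two vertices can imitate the delay distribution of one edge.

The only earlier proof known to us is the one in [1, Appendix D]. For non-adjacent vertices $u,v$, it contracts every edge that meets neither of them and then adds parallel edges to make the graph symmetric. It writes the resulting survival function as a power of a convolution integral and bounds this below by $(x^m+x^n-x^{m+n})^k$, where $x$ is the survival probability of one edge. A calculus lemma compares this polynomial with $x$. For adjacent vertices, it compares means, referring to a separate double-integral estimate. We keep the division into two cases, and the use of short delays in the first, but need none of these constructions.

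The principle behind our first case is classical in network reliability. If each edge works with probability $p$, then two non-adjacent terminals are connected with probability $O(p^2)$. This goes back to Moore and Shannon [6]; see [7, Theorem 3.1] for a recent use. In a related fixed-point problem for random metrics, Khristoforov, Kleptsyn and Triestino [8, Section 3.1] remark that one short edge has little effect when every path has at least two edges. These works are credited for ideas only, since our proofs invoke no result from them or from [1].

Our contributions are as follows:

(i) We prove the main theorem of [1] from two elementary inequalities. For non-adjacent vertices, early arrival requires two fast edges, which is rarer than one. For adjacent vertices, a second route gives an additional chance of arriving in time.

(ii) We read off criteria for edges and bridges, and a quantitative gap for non-adjacent vertices that depends only on their degrees.

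(iii) We shorten the proof of the other theorem of [1], on tree reconstruction, by computing its relative distance exactly.

Section II fixes the model. Section III treats trees, Section IV treats the main theorem, and Section V concludes. The two theorems are numbered as in [1] and are proved, independently of each other, in Appendices A and B.

## II. Graph Model

Throughout, $G=(V,E)$ is a finite, connected, undirected simple graph with graph distance $d$. We write $d_s(u)=d(s,u)$, and $\deg u$ for the degree of $u$. Paths have no repeated vertices.

Each edge $e$ has a random delay $\tau_e\ge 0$. For distinct vertices $u,v$, the *propagation time* is
$$X_{u,v}=\min_{P}\sum_{e\in P}\tau_e,$$
where $P$ ranges over the paths from $u$ to $v$. Its cumulative distribution function (cdf) is $F_{u,v}$ and its density is $f_{u,v}$.

## III. Separating Vertex Sets and Tree Reconstruction

In this section, only graph distances are involved. Fix a nonempty set $V'\subset V$. The following notions are from [1].

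**Definition 1.** The *relative distance* is
$$d_{V'}(u,v)=\max_{s\in V'}|d_s(u)-d_s(v)|.$$
The set $V'$ *separates* a subgraph if $d_{V'}(u,v)>0$ for all distinct vertices $u,v$ of that subgraph. The *reconstructed edge set* $E'$ consists of the pairs of distinct vertices with $d_{V'}(u,v)\le1$.

**Definition 2.** Let $G$ be a tree. We write $\operatorname{conv}(V')$ for the smallest subtree containing $V'$, and $\partial\operatorname{conv}(V')$ for its set of leaves. A vertex is *branched* if its degree is at least $3$. The set $\partial B_G'$ consists of the branched vertices that have a neighbor outside $\operatorname{conv}(V')$ and are joined to a leaf of $G$ by a path with no other branched vertex.

Sets that separate $G$ are the resolving sets of Slater [9] and of Harary and Melter [10].

**Theorem 1** ([1, Theorem 1]).

(a) *$E\subset E'$.*

(b) *If $G$ is a tree, then $V'$ separates $\operatorname{conv}(V')$.*

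(c) *If $G$ is a tree, $V'$ separates $G$, and no two vertices of $\partial B_G'\cup\partial\operatorname{conv}(V')$ are adjacent, then $E'=E$.*

(d) *If $G$ has no triangle and $E'=E$, then $V'$ separates $G$.*

*Proof:* See Appendix A.

Our arguments for (a) and (d) are essentially those of [1]. For (b) and (c), we use the projection onto $\operatorname{conv}(V')$, as [1] does, but obtain both parts from the exact formula (3) in Appendix A. Restricted to $\operatorname{conv}(V')$, that formula is the known fact that the leaves of a tree form a strong metric generator in the sense of Sebő and Tannier [11].

## IV. The Case of General Graphs

### A. The main theorem

We work under the hypotheses of [1, Assumption VI.1].

**Assumption 1.** The delays $\tau_e$ are independent and have a common density $f$ on $[0,\infty)$, with finite mean and infinite support. Writing $F$ for the cdf and $\bar F=1-F$, the last condition means that $\bar F(t)>0$ for all $t$.

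**Theorem 2** ([1, Theorem 2]). *Let Assumption 1 hold, and let $u,v$ be distinct vertices joined by a path that contains a third vertex. Then $F_{u,v}\ne F$, and hence $f_{u,v}\neq f$.*

*Proof:* See Appendix B.

The proof consists of two inequalities, valid for all $t\ge0$. If $u$ and $v$ are not adjacent, then
$$F_{u,v}(t)\le(\deg u)(\deg v)\,F(t)^2. \tag{1}$$
If they are adjacent and are also joined by a path with $\ell\ge2$ edges, then
$$F_{u,v}(t)\ge F(t)+\bar F(t)\,F(t/\ell)^{\ell}. \tag{2}$$

### B. Discussion and implications

The two inequalities point in opposite directions, so they also identify which case occurs. Recall that a *bridge* is an edge lying on no cycle.

**Corollary 1.** *Let Assumption 1 hold, and let $u\ne v$.*

(a) *If $(u,v)\notin E$ and $D=(\deg u)(\deg v)$, then $F(t)-F_{u,v}(t)\ge 1/(4D)$ at any $t$ with $F(t)=1/(2D)$.*

(b) *$(u,v)\in E$ if and only if $F_{u,v}(t)\ge F(t)$ for all $t$.*

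(c) *$F_{u,v}=F$ if and only if $(u,v)$ is a bridge.*

*Proof:*

(a) Substitute $F(t)=1/(2D)$ into (1).

(b) If $e=(u,v)$ is an edge, then $X_{u,v}\le\tau_e$, so $F_{u,v}\ge F$. Otherwise (a) applies, and the required $t$ exists because $F$ is continuous.

(c) A bridge is the only path between its ends, so its delay is their propagation time. Every other pair satisfies the hypothesis of Theorem 2. ∎

**Remark 1.** The proof uses neither the finite mean nor the existence of a density. Inequalities (1) and (2) hold for any independent, identically distributed nonnegative delays. To conclude that $F_{u,v}\ne F$, we need only continuity of $F$ in the non-adjacent case, and only unbounded support in the adjacent case.

**Example 1.** Unbounded support cannot be dropped. In a triangle with delays uniform on $[1,2]$, a route of two edges is never faster than the direct edge, so $F_{u,v}=F$ for every pair.

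## V. Conclusion

The main theorem of [1] follows from a union bound over the first and last edges of a path, together with the addition of two disjoint events. No modification of the graph, integral or auxiliary lemma is required. The same argument shows that, for a given delay distribution, the law of $X_{u,v}$ tells whether $(u,v)$ is a non-edge, a bridge, or an edge on a cycle.

## Appendix A. Proof of Theorem 1

Part (a) is the triangle inequality $|d_s(u)-d_s(v)|\le d(u,v)$.

For (b) and (c), put $C=\operatorname{conv}(V')$. Let $\pi(u)$ be the vertex of $C$ nearest to $u$, and let $h(u)=d(u,\pi(u))$ be the *height* of $u$. We claim that
$$d_{V'}(u,v)=d(\pi(u),\pi(v))+|h(u)-h(v)|. \tag{3}$$
For $s\in V'$, the path from $u$ to $s$ passes through $\pi(u)$, and likewise for $v$. Hence
$$d_s(u)-d_s(v)=\big[d_s(\pi(u))-d_s(\pi(v))\big]+h(u)-h(v).$$
The bracket lies in $[-\delta,\delta]$, where $\delta=d(\pi(u),\pi(v))$. If $\delta>0$, extend the path from $\pi(u)$ to $\pi(v)$ to a maximal path in $C$. Its two ends are leaves of $C$, so they belong to $V'$, and they give the bracket the values $-\delta$ and $\delta$. This proves (3).

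(b) On $C$, formula (3) reads $d_{V'}=d$.

(c) By (3) and separation, a vertex is determined by its projection and its height. Let $(u,v)\in E'$. Then $d_{V'}(u,v)=1$, and (3) leaves two possibilities.

In the first, $\pi(u)=\pi(v)$ and, say, $h(u)=h(v)+1$. The neighbor of $u$ in the direction of $C$ has the same projection and height as $v$, so it is $v$.

In the second, $\pi(u)$ and $\pi(v)$ are adjacent and $h(u)=h(v)$. If the common height is $0$, then $(u,v)\in E$. Suppose it is positive, and let $c$ be either projection. The vertices projecting to $c$ have distinct heights. They therefore form a path that leaves $C$ at $c$, ends at a leaf of $G$, and has no branched vertex except possibly $c$. Either $c$ is a leaf of $C$, or it has at least two neighbors in $C$ and so lies in $\partial B_G'$. Thus $\pi(u)$ and $\pi(v)$ are adjacent vertices of $\partial B_G'\cup\partial C$, contrary to the hypothesis.

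Hence $E'\subset E$, and (a) gives equality.

(d) Suppose that $u\ne v$ and $d_{V'}(u,v)=0$. Then $(u,v)\in E'=E$. Take $s\in V'$. Since $d_s(u)=d_s(v)>0$, the vertex $u$ has a neighbor $w$ closer to $s$, and $w\ne v$. Now $d_{V'}(w,v)=d_{V'}(w,u)\le1$, so $(w,v)\in E'=E$. The vertices $u,v,w$ form a triangle, a contradiction. ∎

## Appendix B. Proof of Theorem 2

*Case 1: $u$ and $v$ are not adjacent.* If $X_{u,v}\le t$, then the first and last edges of a fastest path both have delay at most $t$. There are at most $(\deg u)(\deg v)$ choices for this pair of edges. No edge meets both $u$ and $v$, so the two delays in each pair are independent. The union bound gives
$$F_{u,v}(t)\le(\deg u)(\deg v)\,F(t)^2.$$
Since $F$ increases continuously from $0$ to $1$, there is a $t$ with $0<F(t)<1/((\deg u)(\deg v))$. For this $t$, we have $F_{u,v}(t)<F(t)$.

*Case 2: $e=(u,v)$ is an edge.* The path in the hypothesis has $\ell\ge2$ edges, none of which is $e$. We have $X_{u,v}\le t$ if $\tau_e\le t$, and also if $\tau_e>t$ while every edge of that path has delay at most $t/\ell$. These two events are disjoint, so by independence
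$$F_{u,v}(t)\ge F(t)+\bar F(t)\,F(t/\ell)^{\ell}.$$
Take $t$ large enough that $F(t/\ell)>0$. Since $\bar F(t)>0$, we have $F_{u,v}(t)>F(t)$.

In both cases $F_{u,v}\neq F$. ∎
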